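\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newenvironment{pf}{\noindent{\bf Proof.}}{\hfill\rule{3mm}{3mm}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Symmetric Matrix Integrals and\\ the Moment Problem for Spinors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The symmetric matrix integrals of a weight, taken as formal power series in the
times, form a spinor which solves the BKP hierarchy. We ask whether this spinor
determines the weight among all positive measures on the line with finite
moments. For Hermitian and symplectic integrals this is Hamburger's moment
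problem. For symmetric integrals the answer is different: every Freud weight
$e^{-|x|^\alpha}$, $\alpha>0$, is determined, and the log-normal weight with
logarithmic variance $\lambda$ is determined if $\lambda<2\pi$, but not if
$\lambda\ge12\pi$. Under a Carleman condition of Stieltjes type we describe all
measures with a given spinor. For each $\alpha<1$ we construct different weights,
bounded by $e^{-|x|^\alpha}$, whose spinors are equal.
\end{abstract}

\section{Introduction}

J~van de Leur \cite{vdL} proved that the symmetric matrix integrals of all sizes,
which Adler and van Moerbeke \cite{AvM} (see also \cite{ASvM}) had related to the
Pfaff lattice, are the components of a single vector in a fermionic Fock space. A
generalized Spin group element takes the vacuum to this vector, which therefore
solves the BKP hierarchy. So each weight produces a spinor. We examine how far
this statement can be strengthened to a one-to-one correspondence.

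Let $\mathcal M$ be the set of nonzero positive measures on $\R$ all of whose
moments are finite. For $\rho\in\mathcal M$ put
\begin{equation}\label{tau}
\tau_m^\rho(t)=\frac1{m!}\int_{\R^m}|\Delta_m(z)|\prod_{i=1}^m
e^{\xi(t,z_i)}d\rho(z_i),\qquad \xi(t,z)=\sum_{k\ge1}t_kz^k,
\end{equation}
with $\Delta_m$ the Vandermonde determinant. For $d\rho=e^{V(z)}I_E(z)dz$ this is,
up to a constant, the integral over the symmetric matrices with potential $V$ and
spectrum in $E$. We always read (\ref{tau}) as a \emph{formal power series} in
$t$, because its Taylor coefficients are what the vector in Fock space records.
We call $\tau^\rho=\sum_m\tau^\rho_mq^m$ the \emph{spinor} of $\rho$, and we call
$\rho$ \emph{skew determinate} if no other element of $\mathcal M$ has the same
spinor.

If $|\Delta_m|$ is replaced by $\Delta_m^2$ or $\Delta_m^4$, the resulting
Hermitian or symplectic tau-functions carry exactly the same information as the
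moments of $\rho$. Uniqueness is then the classical moment problem \cite{Ak}, and
it fails for the following weights, whose moments do not depend on $c\in[-1,1]$:
\begin{equation}\label{classical}
\begin{aligned}
&e^{-|x|^\alpha}\left(1+c\cos(|x|^\alpha\tan\tfrac{\pi\alpha}2)\right),
&&x\in\R,\quad 0<\alpha<1,\\
&e^{-x^\alpha}\left(1+c\sin(x^\alpha\tan\pi\alpha)\right),
&&x>0,\quad 0<\alpha<\tfrac12,\\
&x^{-1}e^{-(\log x)^2/2\lambda}\left(1+c\sin(\tfrac{2\pi}\lambda\log x)\right),
&&x>0,\quad\lambda>0.
\end{aligned}
\end{equation}
Such examples go back to Stieltjes \cite{St}. Their consequences for Hermitian
matrix models were pointed out by Tierz \cite{Ti}; the log-normal weight in the
last line is that of the Chern--Simons matrix model.

We will see that the limit of uniqueness for symmetric matrices lies elsewhere.
In Section~4 we prove that the Freud weights
\[
e^{-|x|^\alpha}I_E(x),\qquad E\ \text{a finite union of intervals},
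\]
are skew determinate for \emph{every} $\alpha>0$. This remains true after an
arbitrary change of the measure on a bounded set. Uniqueness breaks down inside
the log-normal family. In Sections~5 and~6 we show that
\begin{equation}\label{transition}
x^{-1}e^{-(\log x)^2/2\lambda}\quad\text{is}\quad
\begin{cases}
\text{skew determinate}&\text{if }0<\lambda<2\pi,\\
\text{not skew determinate}&\text{if }\lambda\ge12\pi.
\end{cases}
\end{equation}
In the second case we construct a family of positive weights, with infinitely
many parameters, which all have the log-normal spinor. By (\ref{classical}) the
ordinary moment problem shows no such dependence on $\lambda$. We do not decide
the range $2\pi\le\lambda<12\pi$.

These uniqueness theorems do not follow from the size of the weight. In Section~7
we assume that the moments satisfy $\sum\mu_{2n}^{-1/4n}=\infty$, and find that the
only freedom left by the spinor is a locally constant phase in the Fourier
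transform of $\rho$, which can jump at zeros of infinite order. In Section~8 we
construct different weights with equal spinors which are $O(e^{-|x|^\alpha})$, for
any $\alpha<1$ on the line and any $\alpha<\frac12$ on the half-line. Both
exponents are sharp. Among the examples is a real analytic potential for which the
spinor of a periodic set $E$ does not change when $E$ is translated.

We know of no earlier work on this uniqueness question. For a probability measure
the spinor amounts to the mixed moments of the minimum and the maximum of two
independent samples. For a weight it also amounts to the iterated integrals of
length at most two of the forms $x^id\rho$. The uniqueness theorems of Hoeffding
\cite{Ho} for order statistics and of Chen \cite{Ch} for iterated integrals use all
sample sizes, respectively all lengths. Our criterion in Section~3 adapts the
operator method of the classical theory \cite{Ak,Si}. It becomes available here
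through a positivity property of the skew moments, Lemma~\ref{gram}.

\section{Spinors and skew moments}

For $\rho\in\mathcal M$ write $\sg$ for the sign function, with $\sg(0)=0$, and
\[
\langle f,g\rangle=\iint f(y)g(z)\sg(z-y)d\rho(y)d\rho(z),\qquad
\mu_i=\int z^id\rho,\qquad\mu_{ij}=\langle y^i,z^j\rangle.
\]
By \cite[Theorem 4.1]{vdL}, the boson-fermion correspondence identifies
$\tau^\rho$ with
\[
\exp\Bigl(\sum_{0\le i<j}\mu_{ij}\psi^+_{-j-\frac12}\psi^+_{-i-\frac12}\Bigr)
\Bigl(1+\sum_{k\ge0}\mu_k\psi^+_{-k-\frac12}\Bigr)|0\rangle .
\]
We only need the following form of this result, de Bruijn's formula \cite{dB},
which holds for measures as well as for weights. Let $\mu_i(t)$ and $\mu_{ij}(t)$
be the formal series obtained on replacing $d\rho$ by $e^{\xi(t,z)}d\rho$. For even
$m$, $\tau_m^\rho$ is the Pfaffian of $(\mu_{ij}(t))_{0\le i,j<m}$. For odd $m$ it is
the Pfaffian of this matrix bordered by the $\mu_i(t)$.

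Thus the numbers $\mu_i$ and $\mu_{ij}$ determine the spinor. Conversely,
$\tau_1^\rho$ gives all $\mu_i$. Since the power sums generate the symmetric
polynomials, $\tau_2^\rho$ gives $\iint|y-z|S(y,z)d\rho\,d\rho$ for every symmetric
polynomial $S$. For $S=(y^iz^j-y^jz^i)/(z-y)$ this is $2\mu_{ij}$. We have obtained

\begin{lemma}\label{data}
Two measures in $\mathcal M$ have the same spinor if and only if they have the
same moments $\mu_i$ and the same skew moments $\mu_{ij}$.
\end{lemma}

\section{A uniqueness criterion}

Fix $\rho\in\mathcal M$ and let $J$ be the smallest closed interval that contains
its support. Let $\mathcal P_0$ be the space of complex polynomials $p$ with
$\int p\,d\rho=0$. For $p\in\mathcal P_0$ the function
\[
T_p(x)=\int_{y>x}p(y)d\rho(y)=-\int_{y\le x}p(y)d\rho(y)
\]
vanishes outside $J$ and decays faster than any power of $|x|$.

\begin{lemma}\label{gram}
For $p,r\in\mathcal P_0$ and $k\ge0$,
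\[
\int_\R x^kT_p(x)T_r(x)dx=
\frac{\langle x^{k+1}p,r\rangle-\langle p,x^{k+1}r\rangle}{2(k+1)} .
\]
\end{lemma}

\begin{pf}
Integrate over $x>-L$, interchange the integrations and let $L\to\infty$. As
$L^{k+1}T_p(-L)T_r(-L)\to0$, the left-hand side equals
\[
\frac1{k+1}\iint\min(y,z)^{k+1}p(y)r(z)d\rho(y)d\rho(z).
\]
Now $2\min(y,z)^{k+1}=y^{k+1}+z^{k+1}+\sg(z-y)(y^{k+1}-z^{k+1})$, and the first two
terms contribute nothing because $p,r\in\mathcal P_0$.
\end{pf}

We call $f$ a \emph{null function} for $\rho$ if $f/(1+|x|)\in L^2(\R)$ and if, for
every $k\ge0$, the function $x^kf$ has a primitive $F_k$ which is orthogonal in
$L^2(\rho)$ to all polynomials. Each $F_k$ is continuous and of polynomial growth.
The real and imaginary parts of a null function are null functions.

\begin{theorem}\label{criterion}
If every null function for $\rho$ vanishes almost everywhere on $J$, then $\rho$
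is skew determinate.
\end{theorem}

\begin{pf}
Let $\mathcal D\subset L^2(J,dx)$ be the span of all $x^kT_p$, $p\in\mathcal P_0$. We
claim that $(x\pm i)\mathcal D$ is dense. Let $f_0\in L^2(J)$ be orthogonal to it
and put $f=(x\pm i)\overline{f_0}$, extended by zero. By Fubini's theorem
\[
0=\int x^kfT_p\,dx=\int p(y)\Bigl(\int_0^yx^kf(x)dx\Bigr)d\rho(y),
\qquad p\in\mathcal P_0 .
\]
Hence the primitive of $x^kf$ whose $\rho$-integral is zero is orthogonal to all
polynomials. So $f$ is a null function, and $f_0=0$.

Suppose that $\tilde\rho$ has the same spinor as $\rho$. It has the same space
$\mathcal P_0$; let $\tilde T_p$ be its functions. By Lemmas \ref{data} and
\ref{gram}, the rule $x^kT_p\mapsto x^k\tilde T_p$ preserves inner products. As
$\mathcal D\supset(x+i)\mathcal D$ is dense, it extends to an isometry
$U:L^2(J)\to L^2(\R)$, which commutes with multiplication by $x$ on $\mathcal D$.
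Therefore $U(x\pm i)^{-1}=(x\pm i)^{-1}U$ holds on $(x\pm i)\mathcal D$, and so
everywhere. By the Stone--Weierstrass theorem $U$ commutes with multiplication by
each $\phi\in C_0(\R)$. Thus $\|\phi T_p\|=\|\phi\tilde T_p\|$ for all such $\phi$,
that is, $|T_p|=|\tilde T_p|$ almost everywhere.

Take $p=x-\mu_1/\mu_0$. The two expressions for $T_p$ show that $T_p\ge0$, and
likewise $\tilde T_p\ge0$. So $T_p=\tilde T_p$, and differentiation gives
$p\rho=p\tilde\rho$. The two measures agree away from one point and have the same
mass, so they are equal.
\end{pf}

Given a null function $f$, define
\begin{equation}\label{chain}
H_n(x)=\frac1{n!}\sum_{k=0}^n(-1)^k\binom nkx^{n-k}F_k(x),\qquad n\ge0 .
\end{equation}
These functions are continuous, of polynomial growth, and orthogonal in
$L^2(\rho)$ to all polynomials. They satisfy $H_0'=f$ and $H_{n+1}'=H_n$. Suppose
that they all vanish on the support of $\rho$. If $(a,b)$ is a bounded gap of the
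support, Taylor's formula for $H_{n+1}$ gives $\int_a^b(b-x)^nH_0(x)dx=0$ for all
$n$. So $H_0$ vanishes on the gaps too, and $f=0$ on $J$. This proves

\begin{corollary}\label{corchain}
If for every null function all $H_n$ vanish on the support of $\rho$, then $\rho$
is skew determinate. In particular this is so if the polynomials are dense in
$L^2(\rho)$.
\end{corollary}

By the theorem of M~Riesz \cite{Ak}, the last case includes the N-extremal
solutions of every indeterminate moment problem.

\section{Freud weights}

The derivatives of $e^{-|x|^\alpha}$ contain fractional powers of $|x|$, and the
functions (\ref{chain}) allow us to integrate by parts as often as we like. To use
this we need a variant of a completeness theorem of Fuchs \cite{Fu}.

\begin{lemma}\label{fuchs}
Let $0<\alpha<1$, $m=\lfloor1/\alpha\rfloor+1$ and
$\Lambda=\{2k+r\alpha:\ k\ge0,\ 0\le r<m\}$, with $k,r$ integers. Let $u$ be
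measurable on $[1,\infty)$ with $|u(x)|\le Cx^Ne^{-x^\alpha}$, and put
$\Phi(z)=\int_1^\infty u(x)x^zdx$. If $|\Phi(\kappa)|\le CB^\kappa$ for some $B\ge1$
and all $\kappa\in\Lambda$, then $u$ vanishes almost everywhere outside a bounded
set.
\end{lemma}

\begin{pf}
Let $S(z)=\prod_{r=0}^{m-1}\sin\frac\pi2(z-r\alpha)$. Since $0\le r\alpha\le1$, its
zeros are simple, and $|S(z)|\ge ce^{\pi m|\im z|/2}$, with $c>0$, on the lines
$\re z=\frac32+2n$. Since $m\alpha>1$, the function
\[
\phi(\zeta)=\frac1{2\pi i}\int_{\re z=3/2}\frac{\Phi(z)}{S(z)}e^{-\zeta z}dz
\]
is holomorphic in a neighbourhood of the strip $|\im\zeta|\le\pi/2\alpha$. Put
$\zeta_0=1+\log B$ and
\[
D(\zeta)=\sum_{\kappa\in\Lambda,\ \kappa>3/2}d_\kappa e^{-\kappa\zeta},\qquad
d_\kappa=-\Phi(\kappa)/S'(\kappa).
\]
This series converges absolutely for $\re\zeta>\log B$. Move the line of
integration to $\re z=\frac32+2n$, where $|\Phi(z)|\le(Cn^{1/\alpha})^{2n}$. The
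residues give a partial sum of $D$. So in the part $\re\zeta\ge\zeta_0$ of the strip
\[
|\phi(\zeta)-D(\zeta)|\le\bigl(Cn^{1/\alpha}e^{-\re\zeta}\bigr)^{2n},\qquad n\ge1 .
\]
Choosing $n$ close to a small multiple of $e^{\alpha\re\zeta}$, we get
$\phi-D=O(e^{-\delta|w|})$, with $w=e^{\alpha\zeta}$ and $\delta>0$. The variable $w$
covers a half-plane, and a holomorphic function with this decay in a half-plane is
zero \cite[\S5.8]{Tit}. Hence $\phi=D$ on $[\zeta_0,\infty)$.

Fourier inversion now gives, for $\re z=\frac32$,
\[
\frac{\Phi(z)}{S(z)}=\int_{-\infty}^{\zeta_0}\phi(\zeta)e^{\zeta z}d\zeta
+\sum_\kappa d_\kappa\frac{e^{\zeta_0(z-\kappa)}}{\kappa-z}.
\]
As $\phi(\zeta)e^{3\zeta/2}$ is integrable on $\R$, this identity continues to
$\re z\ge\frac32$. There it shows that
$|\Phi(z)e^{-\zeta_0z}|\le Ce^{\pi m|\im z|/2}$. So $\Phi(z)e^{-\zeta_0z}$ is of
exponential type and bounded on the real half-axis. It is also bounded on
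$\re z=\frac32$. By the Phragm\'en--Lindel\"of theorem for the two quadrants it is
bounded in the half-plane. It is square integrable on the boundary, so the
Paley--Wiener theorem gives $u(x)=0$ for almost all $x>e^{\zeta_0}$.
\end{pf}

\begin{theorem}\label{freud}
Let $\alpha>0$, $\nu\in\R$, $c_\pm\ge0$ and $R\ge1$. Every $\rho\in\mathcal M$ which
has the density $w(x)=c_\pm|x|^\nu e^{-|x|^\alpha}$ on $\pm x>R$ is skew
determinate.
\end{theorem}

\begin{pf}
For $\alpha\ge1$ the moments already determine $\rho$. Let $\alpha<1$, take $m$ as
in Lemma~\ref{fuchs}, and let $H=H_n$, with $n\ge m-1$, belong to a null function.
Write $\vartheta=x\,d/dx$. For $r<m$ the function $\vartheta^rH$ is a combination
of the $x^jH_{n-j}$, so it is orthogonal to all polynomials. Hence, as $k\to\infty$,
\[
\int_{|x|>R}(\vartheta^rH)x^kw\,dx=-\int_{|x|\le R}(\vartheta^rH)x^kd\rho=O(R^k).
\]
Integrate by parts $r$ times. The boundary terms are $O(k^rR^k)$, and
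\[
(-\vartheta-1)^r(x^kw)=x^kw\Bigl(\alpha^r|x|^{r\alpha}
+\sum_{j<r}c_{rj}(k)|x|^{j\alpha}\Bigr),
\]
where the $c_{rj}$ are polynomials, the same on both half-lines. By induction on $r$,
\[
\int_{|x|>R}H(x)w(x)x^k|x|^{r\alpha}dx=O\bigl((2R)^k\bigr),\qquad0\le r<m .
\]
For even $k$ this is the hypothesis of Lemma~\ref{fuchs} for
$u(x)=(Hw)(x)+(Hw)(-x)$, and for odd $k$ it is the hypothesis for
$u(x)=x\bigl((Hw)(x)-(Hw)(-x)\bigr)$; here we set $u=0$ on $[1,R]$. So $H_nw$
vanishes for large $|x|$ when $n\ge m-1$. Differentiating $H_{m-1}$, we get the same
for $n<m-1$. Each measure $H_n\rho$ thus has bounded support and zero moments, so it
is zero. Now apply Corollary~\ref{corchain}.
\end{pf}

\section{The log-normal weight with small variance}

Let $\gamma(s)=(2\pi\lambda)^{-1/2}e^{-s^2/2\lambda}$, and let $\rho_\lambda$ be the
image of $\gamma(s)ds$ under $x=e^s$. For functions of $s$ we write
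\[
m_k(h)=\int e^{ks}h(s)ds,\qquad
[h,g]_{kj}=\iint_{s<s'}e^{ks+js'}h(s)g(s')ds\,ds' .
\]
Then $m_j(\gamma)=e^{\lambda j^2/2}$. Substituting $s=s'+v$ and using
$e^{ns'}\gamma(s')=e^{\lambda n^2/2}\gamma(s'-n\lambda)$, we find for $0\le k\le n$
\begin{equation}\label{heat}
[h,\gamma]_{k,n-k}=\lambda e^{\lambda n^2/2}L_{nk}(G),
\end{equation}
where
\[
G(z)=(h*\gamma)(\lambda z),\qquad
L_{nk}(G)=\int_{-\infty}^ne^{\lambda k(x-n)}G(x)dx .
\]

Let $f$ be a real null function for $\rho_\lambda$, and take $h(s)=e^sf(e^s)$. This
is $e^{s/2}(1+e^s)$ times an element of $L^2(ds)$. So the integrals in (\ref{heat})
converge absolutely, $G$ is entire and real on $\R$, and
\begin{equation}\label{growth}
|G(x+iy)|\le Ce^{\lambda y^2/2}\bigl(e^{\lambda x/2}+e^{3\lambda x/2}\bigr).
\end{equation}
The orthogonality of $F_k$ to $x^j$ reads $[h,\gamma]_{kj}=-F_k(0)m_j(\gamma)$. By
(\ref{heat}) this says that
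\[
\lambda\int_{-\infty}^ne^{\lambda kx}G(x)dx=-F_k(0)e^{\lambda k^2/2},\qquad n\ge k .
\]
The right-hand side does not depend on $n$, so
\[
\int_n^{n+1}e^{\lambda kx}G(x)dx=0,\qquad 0\le k\le n .
\]

Assume that $G\ne0$. Then $G$ changes sign at least $n+1$ times in $(n,n+1)$, since
otherwise a nonzero polynomial in $e^{\lambda x}$ of degree at most $n$ would have
the sign of $G$ there. Consequently $G$ has at least $(r^2-r)/2$ zeros in $(0,r)$.

Consider $g(\zeta)=G(\sqrt\zeta)$ for $\re\zeta\ge0$, $|\zeta|\ge1$. It has at least
$r/2-O(\sqrt r)$ zeros in $(1,r)$, and by (\ref{growth})
$\log|g(\zeta)|\le\lambda|\zeta|/4+O(|\zeta|^{1/2})$. Carleman's formula
\cite[\S3.7]{Tit} states that its zeros $r_je^{i\theta_j}$ satisfy
\begin{multline*}
\sum_{1<r_j<R}\Bigl(\frac1{r_j}-\frac{r_j}{R^2}\Bigr)\cos\theta_j
=\frac1{\pi R}\int_{-\pi/2}^{\pi/2}\log|g(Re^{i\theta})|\cos\theta\,d\theta\\
+\frac1{2\pi}\int_1^R\Bigl(\frac1{y^2}-\frac1{R^2}\Bigr)\log|g(iy)g(-iy)|dy+O(1).
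\end{multline*}
The left-hand side is at least $\frac12\log R-O(1)$, and the right-hand side is at
most $\frac\lambda{4\pi}\log R+O(1)$. This forces $\lambda\ge2\pi$.

For $\lambda<2\pi$ we therefore have $G=0$. Then the two-sided Laplace transform of
$h\gamma$ vanishes, so $f=0$ almost everywhere on $J=[0,\infty)$. With
Theorem~\ref{criterion} we arrive at

\begin{theorem}\label{small}
For $0<\lambda<2\pi$ the log-normal measure $\rho_\lambda$ is skew determinate.
\end{theorem}

\section{The log-normal weight with large variance}

Now fix $\lambda\ge12\pi$; constants $C$ in this section depend only on $\lambda$,
unless we say otherwise. We look for a density $\gamma+h$, in the variable $s$, with
the spinor of $\rho_\lambda$. Since $\mu_{kj}=2[\gamma+h,\gamma+h]_{kj}-\mu_k\mu_j$,
this is an infinite system of quadratic equations for $h$. Define a skew-symmetric
matrix $Q(h)$ by
\[
Q_{kj}(h)=[h,h]_{kj}\qquad\text{for }k>j\ge0 .
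\]
For $k>j$ and $s<s'$ one has $ks+js'\le n(s+s')/2$, where $n=k+j$. Hence
\begin{equation}\label{Q}
|h(s)|\le\epsilon e^{-3s^2/4\lambda}\quad\Longrightarrow\quad
|Q_{k,n-k}(h)|\le m_{n/2}(|h|)^2\le C\epsilon^2e^{\lambda n^2/6},
\end{equation}
and the corresponding bilinear estimate holds as well.

\begin{lemma}\label{reduce}
Let $h$ be real, with $|h|\le\gamma$ and $h=O(e^{-3s^2/4\lambda})$. If
\begin{equation}\label{system}
[h,\gamma]_{kj}=-\tfrac12Q_{kj}(h)\qquad\text{for all }k,j\ge0,
\end{equation}
then the densities $\gamma+h$ and $\gamma$ give the same spinor.
\end{lemma}

\begin{pf}
By dominated convergence $[h,\gamma]_{kj}/m_j(\gamma)\to m_k(h)$ as $j\to\infty$. So
(\ref{Q}) and (\ref{system}) give $m_k(h)=0$ for all $k\ge0$. The identity
$[h,g]_{kj}+[g,h]_{jk}=m_k(h)m_j(g)$ then shows that $[h,h]_{kj}=Q_{kj}(h)$ for all
$k,j$, and that $[\gamma,h]_{kj}=-[h,\gamma]_{jk}=-\frac12Q_{kj}(h)$. Adding, we get
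$[\gamma+h,\gamma+h]_{kj}=[\gamma,\gamma]_{kj}$, and Lemma~\ref{data} applies.
\end{pf}

We take the function $G$ of (\ref{heat}) as the unknown. Let $\mathcal B$ be the real
Banach space of entire functions, real on $\R$, with
\[
\|G\|=\sup_{x,y}|G(x+iy)|\exp\Bigl(\frac{3\lambda}{10}x^2-\frac{39\lambda}{80}y^2\Bigr)<\infty .
\]
For $G\in\mathcal B$ put
\begin{equation}\label{inverse}
h_G(s)=\sqrt{\frac\lambda{2\pi}}\int_\R G(x+iy)
\exp\Bigl(\frac{(\lambda(x+iy)-s)^2}{2\lambda}\Bigr)dy .
\end{equation}
The integral converges because $\frac{39}{80}<\frac12$, and it is independent of $x$
by Cauchy's theorem. The choice $x=s/\lambda$ gives
$h_G(s)=\int G((s+iv)/\lambda)\gamma(v)dv$. So $h_G$ is real, and taking Fourier
transforms we see that $(h_G*\gamma)(\lambda z)=G(z)$. The choice $x=5s/2\lambda$
gives
\begin{equation}\label{hbound}
|h_G(s)|\le C\|G\|e^{-3s^2/4\lambda}.
\end{equation}

Let $\mathcal I=\{(n,k):n\ge0,\ 0\le k\le n+1\}$. The pairs with $k=n+1$ do not occur
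in (\ref{heat}); they will carry the free parameters. For an array $a$ on
$\mathcal I$ define
\[
(\nabla a)_{nk}=a_{nk}-e^{-\lambda k}a_{n-1,k},
\]
omitting the second term when $(n-1,k)\notin\mathcal I$. The map $\nabla$ is
injective. Put $I(G)=\nabla L(G)$. Thus $I_{nk}(G)$ is the integral of
$e^{\lambda k(x-n)}G(x)$ over $(-\infty,n]$ if $n=0$ or $k=n+1$, and over $[n-1,n]$
otherwise. Each $I_{nk}$ is continuous on $\mathcal B$. Let $\mathcal S$ be the space
of real arrays on $\mathcal I$ with
\[
\|d\|=\sup|d_{nk}|e^{\lambda n^2/3-\lambda n}<\infty .
\]

\begin{lemma}\label{right}
There is a bounded linear map $\mathcal R:\mathcal S\to\mathcal B$ such that
$I(\mathcal Rd)=d$.
\end{lemma}

\begin{pf}
We first construct an approximately dual system. Let $K_0\ge1$ be an integer, to be
chosen later; the constants $C$ will not depend on it. For $(n,k)\in\mathcal I$ put
$K=K(n)=\lceil21n/20\rceil+K_0$, so that $k\le K$, and
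\[
W(z)=\sin^{K+1}(\pi z)\exp\Bigl(-\frac\lambda3z^2-\frac\lambda{24}(z-n)^2\Bigr),
\qquad Y(z)=e^{-\lambda k(z-n)} .
\]
For $n-1<b<n$ define
\[
\Psi_b(z)=\frac{W(z)}{2\pi i}\int_{b-i\infty}^{b+i\infty}
\frac{Y(\zeta)\,d\zeta}{W(\zeta)(\zeta-z)},\qquad\re z\ne b .
\]
By the jump formula for Cauchy integrals, the function $\Psi$ which equals $\Psi_b$
for $\re z<b$ and $\Psi_b+Y$ for $\re z>b$ is entire. It is independent of $b$ and
real on $\R$. At the integers $m<n$ it vanishes to order at least $K+1$, and at the
integers $m\ge n$ the same holds for $\Psi-Y$. With $\partial=d/dz$ put
\[
P(\partial)=\prod_{l=0}^K(\partial+\lambda l),\qquad
P_l(\partial)=\frac{P(\partial)}{\partial+\lambda l},\qquad
G_{nk}=\frac{P(\partial)\Psi}{P_k(-\lambda k)} .
\]
For $0\le l\le K$, the function $e^{\lambda lx}P_l(\partial)\Psi$ is a primitive of
$e^{\lambda lx}P(\partial)\Psi$. It vanishes at the integers $m<n$, and at the integers
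$m\ge n$ it equals $\delta_{lk}e^{\lambda kn}P_k(-\lambda k)$. Therefore
$\int_{m-1}^me^{\lambda l(x-m)}G_{nk}(x)dx=\delta_{mn}\delta_{lk}$ for all integers $m$,
and so
\begin{equation}\label{dual}
I_{ml}(G_{nk})=\delta_{mn}\delta_{lk}\qquad\text{if }(m,l)\in\mathcal I,\ l\le K(n).
\end{equation}

Next we estimate $G_{nk}$ at $z=x+iy$. Choose $b=n-\frac14$ if $x\le n-\frac12$, and
$b=n-\frac34$ otherwise. On the line $\re\zeta=b$ we have $|\sin\pi\zeta|\ge2^{-1/2}$,
so the integral of $|Y/W|$ along it is at most $C^Ke^{\lambda n^2/3}$. Since
$P(\partial)Y=0$, we have $P(\partial)\Psi=P(\partial)\Psi_b$ near $z$. Cauchy's
estimates on the disc of radius $\frac18$ about $z$, together with
$|P_k(-\lambda k)|\ge1$, now give
\begin{multline}\label{Gnk}
\log|G_{nk}(x+iy)|\le\lambda\Bigl(\frac{n^2-x^2}3-\frac{(x-n)^2}{24}+\frac{3y^2}8\Bigr)
+\pi K|y|\\+C(|x|+|y|)+CK\log2K .
\end{multline}
To pass to the norm of $\mathcal B$ we use
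\[
\max_x\Bigl(-\frac{x^2}{30}-\frac{(x-n)^2}{24}\Bigr)=-\frac{n^2}{54},\qquad
\max_y\Bigl(\pi K|y|-\frac{9\lambda}{80}y^2\Bigr)=\frac{20\pi^2K^2}{9\lambda}.
\]
The term $C(|x|+|y|)$ changes these maxima by $O(K)$. So for fixed $K_0$, as
$n\to\infty$,
\[
\log\bigl(e^{-\lambda n^2/3+\lambda n}\|G_{nk}\|\bigr)\le
\Bigl(\frac{49\pi^2}{20\lambda}-\frac\lambda{54}\Bigr)n^2+O(n\log n).
\]
The coefficient of $n^2$ is negative, because $\lambda^2\ge144\pi^2$ and
$\frac{49\cdot54}{20}<144$. Hence $\mathcal R_0d=\sum d_{nk}G_{nk}$ converges
absolutely and defines a bounded map $\mathcal S\to\mathcal B$.

By (\ref{dual}), $I(\mathcal R_0d)=d+\mathcal Ed$, where
\[
(\mathcal Ed)_{ml}=\sum_{(n,k):\ K(n)<l}d_{nk}I_{ml}(G_{nk}).
\]
In each term $K(n)\le m$, so that $m\ge K_0$ and $m-n\ge m/21$. For these terms
(\ref{Gnk}) yields
\[
\log|I_{ml}(G_{nk})|\le\lambda\Bigl(\frac{n^2-m^2}3-\frac{(m-n)^2}{24}\Bigr)+Cm\log2m .
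\]
This is immediate if the integral extends over $[m-1,m]$. In the remaining case
$l=m+1$ put $x=m-v$, $v\ge0$. The quadratic part of (\ref{Gnk}) exceeds its value at
$v=0$ by at most $\lambda(\frac34mv-\frac38v^2)$, and the integrand contains the
factor $e^{-\lambda(m+1)v}$, so the bound holds again. Summing over the $O(m^2)$
terms, we get
\[
\|\mathcal Ed\|\le\|d\|\sup_{m\ge K_0}
\exp\Bigl(-\frac{\lambda m^2}{24\cdot21^2}+Cm\log2m\Bigr).
\]
Choose $K_0$ so large that $\|\mathcal E\|\le\frac12$, and take
$\mathcal R=\mathcal R_0(1+\mathcal E)^{-1}$.
\end{pf}

Let $\theta=(\theta_n)_{n\ge0}$ be a bounded real sequence, with supremum norm
$\|\theta\|$. For $G\in\mathcal B$ define an array $a(G)$ on $\mathcal I$ by
\[
a_{nk}=-\frac{e^{-\lambda n^2/2}}{2\lambda}Q_{k,n-k}(h_G)\quad(k\le n),\qquad
a_{n,n+1}=\theta_ne^{-\lambda n^2/3}.
\]
By (\ref{Q}) and (\ref{hbound}), $|a_{nk}|\le C(\|\theta\|+\|G\|^2)e^{-\lambda n^2/3}$.
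Since $(n-1)^2/3\ge n^2/3-n$, the array $\nabla a(G)$ lies in $\mathcal S$. The map
$\mathcal N(G)=\mathcal R\nabla a(G)$ therefore satisfies
\[
\|\mathcal N(G)\|\le C(\|\theta\|+\|G\|^2),\qquad
\|\mathcal N(G)-\mathcal N(\tilde G)\|\le C(\|G\|+\|\tilde G\|)\|G-\tilde G\| .
\]
For small $\|\theta\|$ it is a contraction of the ball $\|G\|\le2C\|\theta\|$. Its
fixed point has $\nabla L(G)=\nabla a(G)$, hence $L(G)=a(G)$. For $k\le n$ this is, by
(\ref{heat}), the system (\ref{system}) for $h_G$. For $k=n+1$ it shows that $\theta$
can be read off from $G$, and so from $h_G$. Finally (\ref{hbound}) gives
$|h_G|\le C\|\theta\|\gamma$. By Lemma~\ref{reduce} we have proved

\begin{theorem}\label{large}
Let $\lambda\ge12\pi$. There is an injective map $\theta\mapsto h_\theta$, defined on
a ball about the origin in the real space $\ell^\infty$, with
$|h_\theta|\le C\|\theta\|\gamma\le\frac12\gamma$, such that all the weights
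\[
x^{-1}(\gamma+h_\theta)(\log x),\qquad x>0,
\]
have the same spinor as $\rho_\lambda$. In particular $\rho_\lambda$ is not skew
determinate.
\end{theorem}

\section{Measures with the same spinor}

For $\rho\in\mathcal M$ the Fourier transform $\hat\rho(\eta)=\int e^{i\eta x}d\rho(x)$
is smooth. Let $\Omega(\rho)$ be the open set of points at which it does not vanish
to infinite order. It contains $0$. In this section we assume that
\begin{equation}\label{carleman}
\sum_{n\ge1}\mu_{2n}^{-1/4n}=\infty .
\end{equation}
This holds, for instance, if $\int e^{c\sqrt{|x|}}d\rho<\infty$ for some $c>0$. It is
weaker than Carleman's condition for the Hamburger problem, which has the exponent
$-1/2n$. We use Carleman's theorem for the half-line \cite{Ak}: a positive measure on
$[0,\infty)$ whose moments $s_n$ satisfy $\sum s_n^{-1/2n}=\infty$ is the only
positive measure on $[0,\infty)$ with these moments.

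\begin{theorem}\label{fibre}
Let $\rho\in\mathcal M$ satisfy (\ref{carleman}). A measure $\sigma\in\mathcal M$ has
the same spinor as $\rho$ if and only if $\Omega(\sigma)=\Omega(\rho)$ and
$\hat\sigma=c\hat\rho$ on this set, for a locally constant function $c$ with $|c|=1$.
\end{theorem}

\begin{pf}
Suppose that the spinors agree. For a real polynomial $S(y,z)$ consider the image of
$S^2d\rho(y)d\rho(z)$ under $(y,z)\mapsto|y-z|$. Its even moments are expressed by the
$\mu_i$ and its odd moments by the $\mu_{ij}$. By the Cauchy--Schwarz inequality the
$n$-th moment is at most $C2^n\mu_{2n}^{1/2}$. So by (\ref{carleman}) and Carleman's
theorem this image does not change when $\rho$ is replaced by $\sigma$. By
polarization the same is true with any polynomial in place of $S^2$. Since
\[
e^{i\eta(y-z)}=\cos(\eta|y-z|)+i(y-z)\frac{\sin(\eta|y-z|)}{|y-z|},
\]
the integrals of $y^az^be^{i\eta(y-z)}$ agree for the two measures. That is,
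\begin{equation}\label{jets}
\hat\rho^{(a)}(\eta)\overline{\hat\rho^{(b)}(\eta)}
=\hat\sigma^{(a)}(\eta)\overline{\hat\sigma^{(b)}(\eta)},\qquad a,b\ge0,\quad\eta\in\R .
\end{equation}
Hence $\Omega(\sigma)=\Omega(\rho)$, and at each point of this set there is a unique
$c(\eta)$ of modulus one with $\hat\sigma^{(a)}(\eta)=c(\eta)\hat\rho^{(a)}(\eta)$ for
all $a$. Near a point where $\hat\rho^{(a)}\ne0$ we have
$c=\hat\sigma^{(a)}/\hat\rho^{(a)}$, and the relation for $a+1$ gives $c'=0$.

Conversely, the stated condition implies (\ref{jets}). It also implies $c=1$ near
$0$, so the moments agree. By (\ref{jets}) the images of $y^az^bd\rho\,d\rho$ and
$y^az^bd\sigma\,d\sigma$ under $(y,z)\mapsto y-z$ have the same Fourier transform, so
they are equal. Integrating the sign function, we see that the skew moments agree.
\end{pf}

\begin{corollary}\label{noflat}
Let $\rho\in\mathcal M$ satisfy (\ref{carleman}). If $\hat\rho$ has no zero of
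infinite order, then $\rho$ is skew determinate. This is the case when $\rho$ is
supported in $[0,\infty)$.
\end{corollary}

\begin{pf}
If $\Omega(\rho)=\R$, then $c=1$. If $\rho$ is supported in $[0,\infty)$ and
$\eta\notin\Omega(\rho)$, then $(1+\cos\eta x)\rho$ and $(1+\sin\eta x)\rho$ have the
moments of $\rho$. As $\mu_n^2\le\mu_0\mu_{2n}$, Carleman's theorem makes both equal to
$\rho$, which is impossible.
\end{pf}

\section{Consequences for decay conditions}

A weight which is $O(e^{-|x|})$ on the line is determined by its moments. A weight on
the half-line which is $O(e^{-\sqrt x})$ is skew determinate by
Corollary~\ref{noflat}. In view of Theorem~\ref{freud} one might hope to lower these
two exponents. We show that this is not possible.

Let $\omega\ge0$ be a nondecreasing function on $[0,\infty)$ with
\begin{equation}\label{logint}
\int_1^\infty\omega(x)x^{-2}dx<\infty .
\end{equation}
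After adding $\sqrt x$ we may assume that $\omega(x)\ge\sqrt x$. Following Ingham
\cite{In}, put
\[
g_0(x)=\prod_{j\ge0}\Bigl(\frac{\sin a_jx}{a_jx}\Bigr)^{2n_j},\qquad
a_j=e\,2^{-j},\qquad n_j=\lceil\omega(2^{j+1})\rceil .
\]
By (\ref{logint}), $A_0=\sum2n_ja_j$ is finite. For $2^j\le|x|<2^{j+1}$ the $j$-th
factor is at most $e^{-\omega(|x|)}$, and all factors lie in $[0,1]$. The Fourier
transform of $g_0$ is a positive multiple of the density of a sum of independent
uniform variables. This density is log-concave with support $[-A_0,A_0]$, so it is
positive in the interior. The zeros of $g_0$ are nonzero integer multiples of $\pi/e$,
so $g_0(x)$ and $g_0(\sqrt2x)$ have no common zero. Let $g$ be a small positive
multiple of $g_0(x)+g_0(\sqrt2x)$, and put $A=\sqrt2A_0$. Then $g$ is an even, real
analytic Schwartz function with
\begin{equation}\label{g}
0<g(x)\le\tfrac12e^{-\omega(|x|)},\qquad
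\hat g>0\ \text{on }(-A,A),\qquad\hat g=0\ \text{elsewhere}.
\end{equation}

Fix $M>2A$, and let $P\ge0$ be a nonzero bounded function of period $2\pi/M$, with
Fourier series $\sum P_me^{imMx}$. The weight $gP$ satisfies (\ref{carleman}). Its
Fourier transform is $\sum P_m\hat g(\eta+mM)$, and the terms have disjoint supports.
So the components of $\Omega$ are the intervals $|\eta+mM|<A$ with $P_m\ne0$, and
Theorem~\ref{fibre} gives the following result.

\begin{theorem}\label{line}
Let $\omega\ge0$ be nondecreasing and satisfy (\ref{logint}), and let $g$ and $M$ be as
above.

\noindent{\rm(a)} For nonzero bounded functions $P,\tilde P\ge0$ of period $2\pi/M$,
the weights $gP$ and $g\tilde P$ have the same spinor if and only if
$|P_m|=|\tilde P_m|$ for all $m$. In particular, for the potential $V=\log g$ and a
union of intervals $E$ of period $2\pi/M$, all translates of $E$ give the same spinor.

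\noindent{\rm(b)} For each $d\ge1$ the weights
\[
g(x)\Bigl(1+\frac1d\sum_{m=1}^d\cos(mMx+\theta_m)\Bigr),\qquad
\theta\in(\R/2\pi\mathbb Z)^d,
\]
are bounded by $e^{-\omega(|x|)}$ and have one and the same spinor. No other measure
in $\mathcal M$ has this spinor.
\end{theorem}

The condition in (a) is Patterson's notion of homometry in crystallography \cite{Pa}.
The moments of $gP$, and with them the Hermitian and symplectic tau-functions, depend
on $P$ only through its mean $P_0$.

For the half-line, let $\omega\ge0$ be nondecreasing with
$\int_1^\infty\omega(x)x^{-3/2}dx<\infty$. Then $\omega(u^2)$ satisfies (\ref{logint}) as
a function of $u$. Construct $g$, $A$ and $M>2A$ for it, and put
\[
w(x)=g(\sqrt x),\qquad h(x)=g(\sqrt x)\sin(M\sqrt x),\qquad x>0 .
\]
The function
\[
U_j(u)=\int_{u^2}^\infty z^jw(z)dz=2\int_u^\infty v^{2j+1}g(v)dv
\]
is an even Schwartz function on $\R$, and its Fourier transform is supported in
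$[-A,A]$. Since $M>2A$, for all $k,j\ge0$
\begin{align*}
\int_0^\infty y^kh(y)dy&=\int_\R u^{2k+1}g(u)\sin(Mu)du=0,\\
\int_0^\infty y^kh(y)U_j(\sqrt y)dy&=\int_\R u^{2k+1}g(u)U_j(u)\sin(Mu)du=0 .
\end{align*}
It follows that
\[
\iint y^kz^j\sg(z-y)h(y)w(z)dy\,dz
=\int_0^\infty y^kh(y)\bigl(2U_j(\sqrt y)-U_j(0)\bigr)dy=0 .
\]
So the moments and the skew moments of $w\pm h$ contain no term linear in $h$, and
Lemma~\ref{data} gives our last result.

\begin{theorem}\label{half}
Let $\omega\ge0$ be nondecreasing with $\int_1^\infty\omega(x)x^{-3/2}dx<\infty$, and
let $g$ and $M$ be constructed for $\omega(u^2)$. The two weights
\[
g(\sqrt x)\bigl(1\pm\sin(M\sqrt x)\bigr),\qquad x>0,
\]
are different, are bounded by $e^{-\omega(x)}$, and have the same spinor.
\end{theorem}

\begin{thebibliography}{99}
\small

\bibitem{ASvM} Adler M, Shiota T and van Moerbeke P, Pfaff $\tau$-Functions,
solv-int/9909010.

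\bibitem{AvM} Adler M and van Moerbeke P, Symmetric Random Matrices and the Pfaff
Lattice, solv-int/9903009.

\bibitem{Ak} Akhiezer N I, The Classical Moment Problem and Some Related Questions in
Analysis, Oliver and Boyd, Edinburgh, 1965.

\bibitem{dB} de Bruijn N G, On Some Multiple Integrals Involving Determinants,
{\it J. Indian Math. Soc.} {\bf 19} (1955), 133--151.

\bibitem{Ch} Chen K-T, Integration of Paths -- a Faithful Representation of Paths by
Noncommutative Formal Power Series, {\it Trans. Amer. Math. Soc.} {\bf 89} (1958),
395--407.

\bibitem{Fu} Fuchs W H J, On the Closure of $\{e^{-t}t^{a_\nu}\}$,
{\it Proc. Cambridge Philos. Soc.} {\bf 42} (1946), 91--105.

\bibitem{Ho} Hoeffding W, On the Distribution of the Expected Values of the Order
Statistics, {\it Ann. Math. Statist.} {\bf 24} (1953), 93--100.

\bibitem{In} Ingham A E, A Note on Fourier Transforms, {\it J. London Math. Soc.}
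{\bf 9} (1934), 29--32.

\bibitem{vdL} van de Leur J, Matrix Integrals and the Geometry of Spinors,
{\it J. Nonlinear Math. Phys.} {\bf 8} (2001), 288--310, solv-int/9909028.

\bibitem{Pa} Patterson A L, Ambiguities in the X-Ray Analysis of Crystal Structures,
{\it Phys. Rev.} {\bf 65} (1944), 195--201.

\bibitem{Si} Simon B, The Classical Moment Problem as a Self-Adjoint Finite Difference
Operator, {\it Adv. Math.} {\bf 137} (1998), 82--203.

\bibitem{St} Stieltjes T J, Recherches sur les fractions continues,
{\it Ann. Fac. Sci. Toulouse} {\bf 8} (1894), J1--J122.

\bibitem{Ti} Tierz M, Soft Matrix Models and Chern--Simons Partition Functions,
{\it Mod. Phys. Lett. A} {\bf 19} (2004), 1365--1378.

\bibitem{Tit} Titchmarsh E C, The Theory of Functions, 2nd edition, Oxford University
Press, 1939.

\end{thebibliography}

\end{document}
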